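# Detecting relevant changes without mixing: an optimal dependence condition for the sequential empirical process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tests for relevant changes of Dette and Wied rest on weak convergence of the sequential empirical process in the presence of a change-point, which they prove for strongly mixing arrays with rate $O(k^{-1-\eta})$. We remove the mixing assumption and determine the exact rate condition that takes its place. Let $\beta(k)$ be the mean Kolmogorov distance between the distribution of a single observation and its conditional distribution given the data at least $k$ steps earlier. For ergodic regimes the limit theorem holds, in every dimension and without continuity assumptions, if
$$\sum_{n\ge3}\frac{\big(\sum_{k\ge n}\beta(k)\big)^{1/2}}{n\sqrt{\log n}}<\infty .$$
For every monotone rate violating this condition we construct a stationary counterexample. In particular, summability is not sufficient. For the strong mixing coefficient between the past and a single observation, the rate $k^{-1}(\log k)^{-c}$ is sufficient if and only if $c>2$. Asymptotic normality of the test statistic and a consistent test with asymptotically exact level follow under the same conditions.

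## 1 Introduction

A structural break in a time series often matters only if it is large. Dette and Wied (2014) therefore proposed to test
$$H_0:\|\theta(F_1)-\theta(F_2)\|\le\Delta\qquad\text{versus}\qquad H_1:\|\theta(F_1)-\theta(F_2)\|>\Delta,\tag{1.1}$$
where $F_1,F_2$ are the distribution functions before and after an unknown change-point, $\theta$ is a functional and $\Delta>0$. Such hypotheses have since been studied for functional data, gradual changes and high-dimensional means [see Dette et al. (2020), Bücher et al. (2021), Quanz and Dette (2025) and Bastian (2026), among others].

The probabilistic basis of the original method is Theorem 4.1 of Dette and Wied (2014). It gives a Gaussian limit for the sequential empirical process
$$\hat{\mathbb F}_n(s,z)=\frac1n\sum_{j=1}^{\lfloor ns\rfloor}I\{Z_{n,j}\le z\},\qquad s\in[0,1],\ z\in\mathbb R^d,$$
when $F_1$ and $F_2$ may differ. It assumes continuous distribution functions and strong mixing with $\alpha(k)=O(k^{-1-\eta})$. This rate is inherited from the stationary case [see Rio (2017), Chapter 7, and Bücher (2015)]. Later work treats general function classes under strong mixing [Scholze and Steland (2024), and arXiv:2612.26461 for geometric rates], absolute regularity [Palm and Nagler (2025)] and functional dependence [Phandoidaen and Richter (2021)].

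Strong mixing restricts all events of the entire future, and it fails for simple autoregressions [see Andrews (1984)]. The work closest to ours is that of Dedecker and Prieur (2005, 2007), who introduced coefficients based on conditional distribution functions. Their empirical central limit theorem for stationary sequences uses two future observations. For the coefficient of $\beta$-type it needs a polynomial rate whose exponent grows with $d$. Dedecker (2010) reached the rate $O(k^{-1-\eta})$ for $d=1$. For absolutely regular sequences summability is sufficient [see Rio (1998)], and one might expect the same for the weaker coefficients.

We show that this expectation is wrong and identify the correct condition. It involves only the Dedecker–Prieur coefficient for one future observation and does not depend on $d$. Its form is that of the condition of Salem and Zygmund (1954) for the continuity of random Fourier series. To our knowledge, both its sufficiency and its necessity are new.

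Section 2 introduces the coefficients and explains the condition informally. Section 3 reduces the testing problem to a limit theorem. This theorem, which contains Theorem 4.1 of Dette and Wied (2014), is proved in Section 4. Section 5 shows that the condition cannot be weakened, and Section 6 gives examples.

## 2 Dependence coefficients - motivation

Let $Z_{n,1},\dots,Z_{n,n}$ be a triangular array of random vectors in $\mathbb R^d$. Put $\mathcal F_{n,j}=\sigma(Z_{n,1},\dots,Z_{n,j})$, which is trivial for $j\le0$. Using regular conditional distributions, define for $k\ge1$
$$D_{n,j}(k)=\sup_{z\in\mathbb R^d}\big|\mathbb P(Z_{n,j}\le z\mid\mathcal F_{n,j-k})-\mathbb P(Z_{n,j}\le z)\big|,$$
$$\beta(k)=\sup_{n,j}\mathbb E D_{n,j}(k),\qquad \alpha^*(k)=\sup_{n,j}\alpha\big(\mathcal F_{n,j-k},\sigma(Z_{n,j})\big).$$
Here $\alpha(\mathcal A,\mathcal B)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal A,B\in\mathcal B\}$. Both sequences are nonincreasing, and $\alpha^*(k)$ is at most the usual strong mixing coefficient $\alpha(k)$. Note that $\beta(k)$ is not the coefficient of absolute regularity.

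By the *change-point model* we mean that, for some $t\in(0,1)$,
$$(Z_{n,j})_{j\le\lfloor nt\rfloor}\stackrel{\mathcal D}=(W_j(1))_{1\le j\le\lfloor nt\rfloor},\qquad (Z_{n,j})_{j>\lfloor nt\rfloor}\stackrel{\mathcal D}=(W_j(2))_{1\le j\le n-\lfloor nt\rfloor},\tag{2.1}$$
where $(W_j(\ell))_{j\in\mathbb Z}$ is strictly stationary and ergodic with marginal distribution function $F_\ell$.

For a nonnegative sequence $b=(b_k)$ let
$$\mathcal I(b)=\sum_{n\ge3}\frac{\big(\sum_{k\ge n}b_k\big)^{1/2}}{n\sqrt{\log n}},\qquad q_r=2^{2^r}.$$
The sum of $1/(n\sqrt{\log n})$ over $q_r\le n<q_{r+1}$ is of exact order $2^{r/2}$. Hence
$$\mathcal I(b)<\infty\iff\sum_{r\ge1}2^{r/2}\Big(\sum_{k\ge q_r}b_k\Big)^{1/2}<\infty.\tag{2.2}$$
This condition implies $\sum b_k<\infty$. For $b_k=k^{-1}(\log k)^{-c}$ it holds if and only if $c>2$.

The following informal picture explains (2.2). Dependence at lags near $m$ permits occasional runs of $m$ observations in an interval of probability about $1/m$. The position of this interval may be chosen from the past without changing the conditional law of any single later observation. One can then perform about $\log m$ bisection steps, each moving to the side on which the last fluctuation increases the empirical process. If the lags between $q_r$ and $q_{r+1}$ supply a variance $s_r$, spreading it over $2^r$ steps gains $2^r(s_r/2^r)^{1/2}=(2^rs_r)^{1/2}$. Condition (2.2) says that these gains are summable. Section 5 makes this rigorous.

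## 3 Testing for relevant changes - reduction to a limit theorem

### 3.1 The basic assumption

In model (2.1) put $E(s,z)=(s\wedge t)F_1(z)+(s-t)_+F_2(z)$. In this section we assume that
$$\sqrt n(\hat{\mathbb F}_n-E)\Longrightarrow\mathbb G\quad\text{in }\ell^\infty([0,1]\times\mathbb R^d).\tag{3.1}$$
Here $\mathbb G$ is a tight centered Gaussian process, $s\mapsto\mathbb G(s,\cdot)$ is continuous in the supremum norm, and
$$\mathbb E[\mathbb G(s,z)\mathbb G(s',z')]=(s\wedge s'\wedge t)k_1(z,z')+(s\wedge s'-t)_+k_2(z,z'),$$
$$k_\ell(z,z')=\sum_{j\in\mathbb Z}\operatorname{Cov}\big(I\{W_0(\ell)\le z\},I\{W_j(\ell)\le z'\}\big).$$

Let $\theta$ take values in a separable Hilbert space $\mathcal S$, and put $M=\|\theta(F_1)-\theta(F_2)\|$. Functionals are assumed to be defined at all realizations of their empirical arguments, and all statistics are assumed to be measurable. Hadamard differentiability refers to the supremum norm. It is required only tangentially to a closed subspace carrying the relevant Gaussian limit.

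### 3.2 The test statistics

Let $\hat t$ be the smallest maximizer of $\|\hat{\mathbb F}_n(s,\cdot)-s\hat{\mathbb F}_n(1,\cdot)\|_\infty$ over the points $s=j/n$ in $[n^{-1/4},1-n^{-1/4}]$. Suppose that a map $\Phi$ with values in $L^2([0,1];\mathcal S)$ satisfies $\Phi(E)(s)=(s\wedge t-st)(\theta(F_1)-\theta(F_2))$. The statistic of Dette and Wied is
$$\hat{\mathbb M}_n^2=\frac3{(\hat t(1-\hat t))^2}\int_0^1\|\Phi(\hat{\mathbb F}_n)(s)\|^2ds.$$

The batching idea of Ibragimov and Müller (2010) gives a test which needs neither $\Phi$ nor a variance estimator. Fix $h\ge2$. Divide each of the two estimated segments into $h$ consecutive batches whose lengths differ by at most one, with empirical distribution functions $\hat F_{\ell,a}$ for $\ell=1,2$ and $a=1,\dots,h$. Let $\bar M$ and $\hat s$ be the sample mean and standard deviation of the $h$ numbers $\hat M_a=\|\theta(\hat F_{1,a})-\theta(\hat F_{2,a})\|$. We reject $H_0$ in (1.1) if
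$$\bar M>\Delta+t_{h-1,1-\gamma}\,\hat s/\sqrt h,\tag{3.2}$$
where $t_{h-1,1-\gamma}$ is the $(1-\gamma)$-quantile of Student's distribution with $h-1$ degrees of freedom.

**Theorem 3.1.** *Assume (2.1) and (3.1).*

*(a) If $F_1\neq F_2$, then $\hat t-t=o_p(n^{-1/2})$. If in addition $\Phi$ is Hadamard differentiable at $E$, then $\sqrt n(\hat{\mathbb M}_n^2-M^2)$ converges to the centered normal variable*
$$\frac6{(t(1-t))^2}\int_0^1\langle\Phi(E)(s),\Phi'_E(\mathbb G)(s)\rangle\,ds.$$

*(b) Let $\theta$ be Hadamard differentiable at $F_1$ and $F_2$. The rejection probability of (3.2) tends to $0$ if $M<\Delta$ and to $1$ if $M>\Delta$. It tends to $\gamma$ if $M=\Delta$ and*
$$\tau^2=\frac{\operatorname{Var}\langle e,\theta'_{F_1}(\mathbb B_1)\rangle}t+\frac{\operatorname{Var}\langle e,\theta'_{F_2}(\mathbb B_2)\rangle}{1-t}>0,$$
*where $e=(\theta(F_1)-\theta(F_2))/M$ and $\mathbb B_\ell$ is centered Gaussian with covariance $k_\ell$.*

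**Proof.** (a) Put $t_n=\lfloor nt\rfloor/n$ and $c_n(s)=s\wedge t_n-st_n$, and write
$$\hat{\mathbb F}_n(s,\cdot)-s\hat{\mathbb F}_n(1,\cdot)=c_n(s)(F_1-F_2)+n^{-1/2}B_n(s).$$
By (3.1), $B_n$ is bounded in probability and asymptotically equicontinuous in $s$. The function $\varphi(c)=\|c(F_1-F_2)+n^{-1/2}B_n(t_n)\|_\infty$ is convex. Comparison with its chord over $[0,c_n(t_n)]$ gives, uniformly in $s$,
$$\varphi(c_n(t_n))-\varphi(c_n(s))\ge(c_n(t_n)-c_n(s))\big(\|F_1-F_2\|_\infty+o_p(1)\big).$$
Moreover, $c_n(t_n)-c_n(s)\ge(t_n\wedge(1-t_n))|s-t_n|$. The definition of $\hat t$ therefore yields
$$\sqrt n|\hat t-t_n|\le O_p(1)\,\|B_n(\hat t)-B_n(t_n)\|_\infty.$$
The right side is $O_p(1)$, so $\hat t$ is consistent. By equicontinuity the right side is then $o_p(1)$. The second assertion follows from the delta method [van der Vaart and Wellner (1996), Theorem 3.9.4], as in Remark 3.2 of Dette and Wied (2014).

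(b) Let $F_1\ne F_2$. By (a), only $o_p(\sqrt n)$ observations are assigned to the wrong segment. By (3.1) and equicontinuity, the $2h$ processes $\sqrt n(\hat F_{\ell,a}-F_\ell)$ converge jointly to rescaled increments of $\mathbb G$ over disjoint intervals. These are independent, with covariances $hk_1/t$ and $hk_2/(1-t)$.

If $F_1=F_2$, every batch has at least $n^{3/4}/h-1$ elements, so $\|\hat F_{\ell,a}-F_\ell\|_\infty=O_p(n^{-1/4})$. Hadamard differentiability implies continuity at $F_\ell$. Thus in both cases $\hat M_a\to M$ in probability, which settles $M\ne\Delta$.

If $M=\Delta$, the delta method shows that the variables $\sqrt n(\hat M_a-\Delta)$ are asymptotically independent $\mathcal N(0,h\tau^2)$. Hence $\sqrt h(\bar M-\Delta)/\hat s$ converges to Student's distribution. $\Box$

## 4 Weak convergence without mixing

A *half-line* is a set $(-\infty,a)$ or $(-\infty,a]$, including $\emptyset$ and $\mathbb R$. An *orthant* is a product of half-lines. We treat time as an additional coordinate and put $U_j=(j/n,Z_{n,j})$. For Borel sets $A\subset\mathbb R^{d+1}$ let
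$$\bar P_n(A)=\frac1n\sum_{j=1}^n\mathbb P(U_j\in A),\qquad\nu_n(A)=\frac1{\sqrt n}\sum_{j=1}^n\big(I\{U_j\in A\}-\mathbb P(U_j\in A)\big).$$

**Theorem 4.1.** *Assume that $\mathcal I(b)<\infty$ for one of the two sequences*
$$\text{(A)}\quad b_k=\beta(k),\qquad\qquad\text{(B)}\quad b_k=\alpha^*(k)(\log\log k)^d\quad(k\ge3).$$

*(a) Without any further assumption on the array,*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb E^*\sup\big\{|\nu_n(A)-\nu_n(B)|:A,B\text{ orthants},\ \bar P_n(A\triangle B)\le\eta\big\}=0.$$

*(b) In model (2.1) the series $k_1,k_2$ converge absolutely and (3.1) holds. In particular, Theorem 3.1 applies.*

The proof uses two lemmas. We drop the index $n$ from $\mathcal F_{n,j}$ and $D_{n,j}$. Constants $C$ may depend on $d$ and on the dependence coefficients. By monotone approximation, $|\mathbb P(U_j\in A\mid\mathcal F_{j-m})-\mathbb P(U_j\in A)|\le D_j(m)$ for all orthants $A$. Define
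$$V_j(m)=\sup_{A\text{ orthant}}\Big|\sum_{(j-2m)_+<i\le j-m}\big(I\{U_i\in A\}-\mathbb P(U_i\in A)\big)\Big|\le m,$$
$$\kappa(m)=\sup_{n,j}\mathbb E\big[(V_j(m)+m^{9/10})D_j(m)\big],\qquad K_r=\sum_{s\ge2^r}\kappa(2^s).$$

We also need quantile grids. Let $P$ be a probability measure on $\mathbb R^p$ and $\varepsilon=2^{-L}$ with $L\ge1$. In each coordinate take $\emptyset$, $\mathbb R$, and the open and closed half-lines ending at the marginal quantiles of orders $\varepsilon,2\varepsilon,\dots,1-\varepsilon$. Their products form the *$\varepsilon$-grid* of $P$. It has at most $(2/\varepsilon)^p$ elements, is closed under intersections, and increases with $L$. Rounding each factor of an orthant $A$ down and up gives grid orthants with
$$A^-\subset A\subset A^+,\qquad P(A^+\setminus A^-)\le p\varepsilon.\tag{4.1}$$

**Lemma 4.1.** *Under (A) or (B), $\sum_r2^{r/2}K_r^{1/2}<\infty$.*

**Proof.** We show that for $s\ge3$
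$$\kappa(2^s)\le C\sum_{2^{s-1}<k\le2^s}b_k+Cs^{-3}.\tag{4.2}$$
Then $K_r\le C\sum_{k\ge q_{r-1}}b_k+C4^{-r}$ for $r\ge2$, and (2.2) gives the assertion. Under (A), (4.2) follows from $\kappa(m)\le2m\beta(m)$ and monotonicity.

Under (B) we use dyadic partitions and random signs, as in Chapter 7 of Rio (2017). In each coordinate the grid cuts $\mathbb R$ into at most $2^{L+1}$ consecutive intervals. Grouping them dyadically and taking products gives $(L+2)^p$ partitions $\mathcal P$ of $\mathbb R^p$. Every grid orthant is a disjoint union of at most one cell from each partition. By (4.1), every probability measure $Q$ satisfies
$$\sup_{A\text{ orthant}}|(Q-P)(A)|\le p\varepsilon+\sum_{\mathcal P}\Big(\sum_{G\in\mathcal P}(Q-P)(G)^2\Big)^{1/2}.\tag{4.3}$$
Let $f=\sum_{G\in\mathcal P}\pm I_G$ with independent random signs, so that $|f|=1$. The square root in (4.3) equals $(\mathbb E_\pm|(Q-P)f|^2)^{1/2}$. By Khintchine's inequality it is at most $C\,\mathbb E_\pm|(Q-P)f|$.

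Put $m=2^s$. First let $P$ be the law of $Z_{n,j}$ and $Q$ its conditional law given $\mathcal F_{j-m}$. For fixed $f$, the covariance inequality for bounded variables gives $\mathbb E|(Q-P)f|\le4\alpha^*(m)$. Hence
$$\mathbb E\big(D_j(m)-d2^{-L}\big)_+\le CL^d\alpha^*(m).\tag{4.4}$$
With $L=2s$ this yields $ms^{-d}\beta(m)\le Cm\alpha^*(m)+d/m$.

Next let $Q$ be the empirical measure of the $U_i$ occurring in $V_j(m)$, let $P=\mathbb EQ$, and take $L=s$. Since $\sum\alpha^*(k)<\infty$, the sum of the $f(U_i)$ has variance at most $Cm$. So (4.3) gives $\mathbb EV_j(m)^2\le Cms^{2d+2}$, and
$$\mathbb P(V_j(m)>ms^{-d})\le Cs^{4d+2}/m.$$
Split according to this event and use $m^{9/10}\le Cms^{-d}$ and (4.4). For every $L\ge1$ we obtain
$$\kappa(m)\le Cms^{-d}\beta(m)+C2^{-L}s^{4d+2}+CL^dm\alpha^*(m).$$
The choice $L=\lceil(4d+5)\log_2s\rceil$ gives $\kappa(m)\le C(\log s)^dm\alpha^*(m)+Cs^{-3}$, which implies (4.2). $\Box$

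The next inequality replaces the coupling of blocks that is used for mixing sequences. It combines the exponential weights potential of online learning [see Cesa-Bianchi and Lugosi (2006)] with a telescoping argument of the kind used by Dedecker and Rio (2000) and, in smooth Banach spaces, by Dedecker and Merlevède (2015).

**Lemma 4.2.** *Let $\mathcal G$ be a finite nonempty family of sets $A\setminus B$, where $B\subset A$ are orthants and $\bar P_n(A\setminus B)\le\delta$. If $\mu>0$ and $64\mu q_r\le n^{2/5}$, then*
$$\mathbb E\max_{G\in\mathcal G}|\nu_n(G)|\le\frac{\log(2|\mathcal G|)}\mu+\mu\,(64q_r\delta+8K_r).$$

**Proof.** Put $q=q_r$, $\lambda=\mu/\sqrt n$ and $\vartheta=\lambda q$, so that $64\vartheta\le n^{-1/10}$. We use vectors indexed by $g=(G,\pm)$, with all operations taken coordinatewise. Let
$$I_j(g)=I\{U_j\in G\},\qquad p_j=\mathbb EI_j,\qquad\xi_j(g)=\pm(I_j(g)-p_j(g)),\qquad\eta_j=\xi_j-64\vartheta p_j.$$
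Then $|\xi_j|\le I_j+p_j$, $|\eta_j|\le2$ and $\eta_j^2\le4(I_j+p_j)$. Set $T_j=\eta_1+\dots+\eta_j$, with $T_j=0$ for $j\le0$, and
$$\Psi(x)=\lambda^{-1}\log\sum_ge^{\lambda x(g)},\qquad w_j=\nabla\Psi(T_j).$$
Each $w_j$ is an $\mathcal F_j$-measurable probability vector. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\Psi(T_j)-\Psi(T_{j-1})=\lambda^{-1}\log\langle w_{j-1},e^{\lambda\eta_j}\rangle\le\langle w_{j-1},\ \xi_j-64\vartheta p_j+\lambda\eta_j^2\rangle.$$
The coordinates of $w_{j-1}/w_{j-q}$ lie in $[e^{-4\vartheta},e^{4\vartheta}]\subset[1/2,2]$ and differ from $1$ by at most $8\vartheta$. The three terms on the right are therefore bounded, in order, by
$$\langle w_{j-q},\xi_j+8\vartheta(I_j+p_j)\rangle,\qquad-32\vartheta\langle w_{j-q},p_j\rangle,\qquad8\vartheta\langle w_{j-q},I_j+p_j\rangle.$$
Adding these bounds gives
$$\Psi(T_j)-\Psi(T_{j-1})\le\langle w_{j-q},\zeta_j\rangle,\qquad\zeta_j=\xi_j+16\vartheta(I_j-p_j).\tag{4.5}$$
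The vector $\zeta_j$ is centered, and $\|\mathbb E(\zeta_j\mid\mathcal F_{j-m})\|_\infty\le4D_j(m)$.

Now write
$$w_{j-q}=w_0+\sum_m(w_{j-m}-w_{j-2m}),$$
where $m$ runs through the numbers $q,2q,4q,\dots$ below $j$. The vector $w_0$ is deterministic. The derivative of $w=\nabla\Psi$ in a direction $y$ is $\lambda w(y-\langle w,y\rangle)$, whose $\ell^1$-norm is at most $\lambda\|y\|_\infty$. As $m\le n$, it follows that
$$\|w_{j-m}-w_{j-2m}\|_1\le\lambda(2V_j(m)+64\vartheta m)\le2\lambda(V_j(m)+m^{9/10}).$$
Conditioning the term with index $m$ on $\mathcal F_{j-m}$, we obtain $\mathbb E\langle w_{j-q},\zeta_j\rangle\le8\lambda K_r$. Summation of (4.5) yields
$$\mathbb E\Psi(T_n)\le\lambda^{-1}\log(2|\mathcal G|)+8\lambda nK_r.$$
Finally, $\sqrt n\max_G|\nu_n(G)|\le\Psi(T_n)+64\vartheta n\delta$. $\Box$

**Proof of Theorem 4.1.** (a) Let $\varepsilon_r=q_r^{-4}$. Denote by $A_r^-$ and $A_r^+$ the approximations (4.1) in the $\varepsilon_r$-grid of $\bar P_n$. Let $\mathcal G_r$ consist of all sets $A\setminus B$ such that $B\subset A$ belong to the $\varepsilon_{r+1}$-grid and $\bar P_n(A\setminus B)\le(d+2)\varepsilon_r$. Then $\log(2|\mathcal G_r|)\le C2^r$.

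Let $R$ be the first index with $q_R\ge n^{1/4}$. Put $\sigma_r^2=q_r^{-1}+K_r$ and $\mu_r=2^{r/2}/\sigma_r$. For large $n$ and all $r<R$,
$$64\mu_rq_r\le64\cdot2^{r/2}q_r^{3/2}\le64(\log_2n)^{1/2}n^{3/8}\le n^{2/5}.$$
Lemma 4.2 thus gives
$$\mathbb E\max_{\mathcal G_r}|\nu_n|\le C2^{r/2}\sigma_r\qquad(r<R).\tag{4.6}$$

Fix $r_0$ and let $n$ be so large that $R>r_0$. For every orthant $A$ we have $A_{r+1}^-\setminus A_r^-\in\mathcal G_r$ and $A_R^+\setminus A_R^-\in\mathcal G_{R-1}$. Since $\varepsilon_R\le1/n$,
$$|\nu_n(A\setminus A_R^-)|\le|\nu_n(A_R^+\setminus A_R^-)|+(d+1)/\sqrt n.$$
If $\bar P_n(A\triangle B)\le\varepsilon_{r_0}$, then $A_{r_0}^-\setminus B_{r_0}^-$ and $B_{r_0}^-\setminus A_{r_0}^-$ belong to $\mathcal G_{r_0}$. For all such pairs, therefore,
$$|\nu_n(A)-\nu_n(B)|\le6\sum_{r=r_0}^{R-1}\max_{\mathcal G_r}|\nu_n|+\frac{2(d+1)}{\sqrt n}.$$
By (4.6), the expectation of the right side is at most $C\sum_{r\ge r_0}2^{r/2}\sigma_r+o(1)$. By Lemma 4.1, this series tends to $0$ as $r_0\to\infty$.

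(b) Let $A_{s,z}=(-\infty,s]\times(-\infty,z]$. Uniformly in $(s,z)$,
$$\sqrt n(\hat{\mathbb F}_n-E)(s,z)=\nu_n(A_{s,z})+O(n^{-1/2}).$$
With $P_\ell$ the law of $W_0(\ell)$, consider the semimetric
$$\rho((s,z),(s',z'))=|s-s'|+(P_1+P_2)\big((-\infty,z]\triangle(-\infty,z']\big).$$
It is totally bounded by (4.1), and $\bar P_n(A_{s,z}\triangle A_{s',z'})\le\rho+1/n$. Thus (a) gives asymptotic $\rho$-equicontinuity. By Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8 of van der Vaart and Wellner (1996), convergence of the finite-dimensional distributions now implies (3.1), including the continuity of the limit.

Consider a finite linear combination
$$\xi_j=\sum_ac_aI\{j\le ns_a\}\big(I\{Z_{n,j}\le z_a\}-\mathbb P(Z_{n,j}\le z_a)\big),$$
with $\xi_j=0$ for $j\le0$. These variables are bounded, and
$$\mathbb E|\mathbb E(\xi_j\mid\mathcal F_{j-k})|\le C\chi(k),\qquad\chi(k)=\beta(k)\wedge\alpha^*(k).$$
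The sequence $\chi$ is summable. Every lag occurs within each regime for large $n$, so the series $k_\ell$ converge absolutely.

The points $\lfloor nt\rfloor$ and $\lfloor ns_a\rfloor$ cut the row into a bounded number of stretches. On each of them $(\xi_j)$ is distributed as a piece of a fixed stationary ergodic sequence. Let $\omega_j$ be the long-run variance of the stretch containing $j$, and put $v_j=n^{-1}\sum_{l\le j}\omega_l$. Then $v_n\to\operatorname{Var}(\sum_ac_a\mathbb G(s_a,z_a))$. For $u\in\mathbb R$ let
$$\psi_j=\exp\Big(\frac{\mathrm iu}{\sqrt n}\sum_{l\le j}\xi_l+\frac{u^2v_j}2\Big),\qquad\psi_j=1\ \text{ for }j\le0.$$
It suffices to prove $\mathbb E\psi_n\to1$. The $\psi_j$ are uniformly bounded, and
$$\psi_j-\psi_{j-1}=\psi_{j-1}\Big(\frac{\mathrm iu\xi_j}{\sqrt n}+\frac{u^2(\omega_j-\xi_j^2)}{2n}\Big)+O(n^{-3/2}).$$
Furthermore,
$$\mathbb E[\psi_{j-1}\xi_j]=\sum_{k\ge1}\mathbb E[(\psi_{j-k}-\psi_{j-k-1})\xi_j].$$
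Fix $H$ and put $\bar\chi_H=\sum_{k>H}\chi(k)$. The terms with $k>H$ contribute $O(n^{-1/2}\bar\chi_H)$. Each term with $k\le H$ equals $\mathrm iun^{-1/2}\mathbb E[\psi_{j-1}\xi_{j-k}\xi_j]+O(H/n)$. Consequently,
$$\mathbb E\psi_n-1=\frac{u^2}{2n}\sum_{j=1}^n\mathbb E\Big[\psi_{j-1}\Big(\omega_j-\xi_j^2-2\sum_{k=1}^H\xi_{j-k}\xi_j\Big)\Big]+O(\bar\chi_H)+O(H^2n^{-1/2}).$$

Cut the sum into windows of fixed length $L$. Within a window, $\psi_j$ varies by $O(L/\sqrt n)$. All but a bounded number of windows lie in a single stretch together with their $H$ preceding indices. On such a window, the ergodic theorem shows that the average of the inner bracket converges in $L^1$, as $L\to\infty$, to a constant of order $O(\bar\chi_H)$. By stationarity this convergence is uniform in the position of the window. Letting $n$, $L$ and $H$ tend to infinity in this order gives $\mathbb E\psi_n\to1$. $\Box$

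**Remark 4.1.** The proof of (b) applies unchanged to any fixed number of change-points. Ergodicity enters only through the law of large numbers for products at a fixed lag.

## 5 Optimality of the dependence condition

The following result shows that condition (A) cannot be weakened. This remains so if there is no change-point, if only $s=1$ is considered, and if the Kolmogorov distance is replaced by the total variation distance. The bisection strategy in the proof is borrowed from lower bounds in online learning [see Littlestone (1988) and Ben-David et al. (2009)]. Our task is to realize it within a stationary sequence with prescribed coefficients.

**Theorem 5.1.** *Let $(b_k)_{k\ge1}$ be positive and nonincreasing with $\mathcal I(b)=\infty$. There is a strictly stationary ergodic sequence $(Z_j)_{j\in\mathbb Z}$, uniformly distributed on $[0,1]$, such that*
$$\mathbb E\sup_{B\text{ Borel}}\big|\mathbb P(Z_k\in B\mid Z_j,\,j\le0)-\mathbb P(Z_k\in B)\big|\le b_k\qquad(k\ge1),\tag{5.1}$$
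*and $\sqrt n\sup_{z\in[0,1]}|\hat{\mathbb F}_n(1,z)-z|$ is not bounded in probability. In particular, $\beta(k)\le b_k$ and $\alpha^*(k)\le b_k$, but (3.1) fails.*

**Proof.** *Step 1: choice of parameters.* We construct integers $m_i\ge8^i$ and numbers $v_i>0$, $i\ge1$, with
$$\sum_iv_i\le1,\qquad\sum_i\sqrt{v_i}=\infty,\qquad4\sum_{i:\,m_i>k}\frac{v_i}{m_i}\le b_k.\tag{5.2}$$
We may assume $b_k\to0$, since otherwise $b_k$ can be replaced by $(\inf_lb_l)/k$. Put
$$a_j=2^j(b_{2^j}-b_{2^{j+1}}),\qquad s_r=\sum_{2^r\le j<2^{r+1}}a_j\quad(r\ge1).$$
Then $\sum_{j:2^j>k}a_j2^{-j}\le b_k$, and
$$\sum_{k\ge q_r}b_k\le\sum_{j\ge2^r}2^jb_{2^j}\le2\sum_{r'\ge r}s_{r'}.$$
By (2.2) and subadditivity of the square root, $\sum_r(2^rs_r)^{1/2}=\infty$. Decrease the $a_j$ so that $s_r$ becomes $s_r\wedge2^{-r}$. The series still diverges, and now $\sum_rs_r\le1$.

For $2^r\le j<2^{r+1}$, split each positive $a_j$ into $L_j=\lceil2^ra_j/s_r\rceil$ equal pieces $v$, and attach $m=2^j$ to each piece. Block $r$ produces at most $2^{r+1}$ pieces, and the sum of their square roots is
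$$\sum_j\sqrt{a_jL_j}\ge(2^rs_r)^{1/2}.$$
List the pieces by increasing $j$. A piece from block $r$ has index $i\le2^{r+2}\le4j$, so its $m$ is at least $2^{i/4}$. For some $e\in\{0,\dots,11\}$, the sum of the square roots diverges along the indices $12i+e$, $i\ge1$. Keeping only these pieces and dividing them by $4$ gives (5.2). Finally, put
$$\pi_i=2^iv_i/m_i\le4^{-i}.$$

*Step 2: one cycle.* Fix $R$, and let $T$ be a multiple of $2^im_i$ for all $i\le R$. A *cycle* consists of rounds $1,\dots,R$. Round $i$ has length $T2^{-i}$ and is divided into $N_i=T2^{-i}/m_i$ *slots* of length $m_i$. Each slot of round $i$ is marked with probability $\pi_i$, independently of all others. Let
$$Y_i=m_i\big(\#\{\text{marked slots in round }i\}-N_i\pi_i\big).$$

Start with $A_0=[1/4,3/4]$. Let $J_i$ be the open interval of length $\pi_i$ in the middle of $A_{i-1}$. Let $A_i$ be the right component of $A_{i-1}\setminus J_i$ if $Y_i>0$, and the left component otherwise. By induction $A_{i-1}$ has length at least $2\cdot4^{-i}$, so these intervals are well defined.

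Given all marks, the observations $X_j$ of the cycle are independent. In round $i$ they are uniform on $J_i$ in marked slots, and uniform on $[0,1]\setminus J_i$ in unmarked slots. The interval $J_i$ is determined by earlier rounds, and its length equals the marking probability. Therefore
$$\text{each observation is uniform on }[0,1]\text{, given the marks and observations of all earlier slots.}\tag{5.3}$$

Let $z^*$ be the midpoint of $A_R$. It lies to the right of $J_i$ if $Y_i>0$ and to the left otherwise. Let $G_i$ be the distribution function of the uniform law on $[0,1]\setminus J_i$. Then $1/4\le G_i(z^*)\le3/4$ and $z^*=\pi_iI\{Y_i>0\}+(1-\pi_i)G_i(z^*)$. Hence
$$\mathbb E\Big[\sum_{j\in\text{cycle}}(I\{X_j\le z^*\}-z^*)\,\Big|\,\text{marks}\Big]=\sum_{i\le R}Y_i\big(I\{Y_i>0\}-G_i(z^*)\big)\ge\frac14\sum_{i\le R}|Y_i|.$$
The conditional variance of the sum is at most $T$. The $Y_i$ are independent with variances $Tv_i(1-\pi_i)$, so $\sum_i|Y_i|$ has variance at most $T$. By the central limit theorem for the binomial distribution, $\mathbb E|Y_i|\ge\frac12\sqrt{Tv_i}$ for all $i\le R$ once $T$ is large. For such $T$,
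$$\sum_{j\in\text{cycle}}(I\{X_j\le z^*\}-z^*)\ge\frac{\sqrt T}8\sum_{i\le R}\sqrt{v_i}+\mathcal E,\qquad\mathbb E\mathcal E^2\le4T.\tag{5.4}$$

For fixed $z$, the indicators $I\{X_j\le z\}$ from different slots are uncorrelated by (5.3). Two distinct indicators from one slot of round $i$ have covariance in $[0,\pi_i]$. The sum over any fixed subset of a cycle therefore has variance at most
$$T+\sum_{i\le R}N_im_i^2\pi_i\le2T.\tag{5.5}$$

*Step 3: a stationary sequence of cycles.* The length of a cycle is $T'=T(1-2^{-R})\in[T/2,T)$. Let the *clock* be the stationary Markov chain on $\{0,\dots,T'\}$ that moves from $0$ to $0$ or $1$ with equal probabilities, and otherwise follows $1\to2\to\dots\to T'\to0$. Fill every passage through $1,\dots,T'$ with an independent copy of the cycle. Use independent uniform observations when the clock is at $0$.

The resulting sequence $(X_j)$ is stationary with uniform marginals. It regenerates at the visits to $0$, and the return times are bounded and aperiodic. It is therefore mixing in the sense of ergodic theory.

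Condition on the entire clock, the observations up to time $0$, and the marks of all slots begun by time $0$. By (5.3), $X_k$ is conditionally uniform unless $0$ and $k$ lie in the same slot. For a slot of round $i$, this requires $m_i>k$ and has probability at most $T2^{-i}/T'\le2\cdot2^{-i}$. In that case, the total variation distance from the uniform law is $1-\pi_i$ with probability $\pi_i$, and is $\pi_i$ otherwise. The mean distance is thus at most
$$4\sum_{i:\,m_i>k}2^{-i}\pi_i=4\sum_{i:\,m_i>k}v_i/m_i\le b_k.$$
By Jensen's inequality, $(X_j)$ satisfies (5.1).

*Step 4: superposition.* For each $g\ge1$ choose $R_g$ with $\sum_{i\le R_g}\sqrt{v_i}\ge8g2^g$, and then choose $T_g\ge g$ so that (5.4) holds. Let $X^{(1)},X^{(2)},\dots$ be the corresponding sequences, taken independent. Independently of them, let $\Gamma_j$ be i.i.d. with $\mathbb P(\Gamma_j=g)=2^{-g}$. Define
$$Z_j=2^{-\Gamma_j}\big(1+X_j^{(\Gamma_j)}\big).$$
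This sequence is stationary with uniform marginals. It is a factor of a countable product of mixing systems, and hence ergodic. It satisfies (5.1) by independence and convexity of the total variation distance.

Fix $g$, and write $X=X^{(g)}$, $T=T_g$ and $n=3T$. With probability at least $1/2$, the times $1,\dots,n$ contain a complete cycle of $X$. Condition on a path of the clock with this property, and let $z^*$ belong to the first such cycle. The increment of $n(\hat{\mathbb F}_n(1,z)-z)$ between $z=2^{-g}$ and $z=2^{-g}(1+z^*)$ is almost surely
$$2^{-g}\sum_{j\le n}(I\{X_j\le z^*\}-z^*)+\sum_{j\le n}(I\{\Gamma_j=g\}-2^{-g})I\{X_j\le z^*\}.$$
The second sum has second moment at most $n$. In the first sum, the observations outside the selected cycle are uniform and independent of $z^*$. They come from at most eight cycles and from visits of the clock to $0$. By (5.5), their contribution has second moment at most $19T$.

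Together with (5.4), this shows that the increment is at least $g\sqrt T+\mathcal E'$, where $\mathbb E\mathcal E'^2\le CT$ with an absolute constant $C$. Chebyshev's inequality gives
$$\mathbb P\Big(\sqrt n\sup_{z\in[0,1]}|\hat{\mathbb F}_n(1,z)-z|\ge g/7\Big)\ge\frac12\Big(1-\frac{4C}{g^2}\Big)\qquad\text{for }n=3T_g.$$
Letting $g\to\infty$ completes the proof. $\Box$

Repeating the coordinate gives counterexamples in every dimension. Theorems 4.1 and 5.1 thus combine as follows.

**Corollary 5.1.** *Fix $d\ge1$.*

*(a) Let $b$ be positive and nonincreasing. Then (3.1) holds for every array of the form (2.1) with $\beta(k)\le b_k$ if and only if $\mathcal I(b)<\infty$.*

*(b) Statement (3.1) holds for every array of the form (2.1) with $\alpha^*(k)=O(k^{-1}(\log k)^{-c})$ if and only if $c>2$.*

**Remark 5.1.** For general rates of $\alpha^*$, the factor $(\log\log k)^d$ separates our sufficient and necessary conditions. Theorem 5.1 makes no claim about the mixing coefficients defined through the entire future.

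## 6 Applications: mixing and non-mixing time series

### 6.1 Strongly mixing arrays

The regimes of a strongly mixing array are strongly mixing, hence ergodic, and $\alpha^*\le\alpha$. The conclusion of Theorem 4.1 of Dette and Wied (2014) therefore holds if $\alpha(k)=O(k^{-1}(\log k)^{-c})$ for some $c>2$. Continuity of $F_1$ and $F_2$ is not needed.

### 6.2 Functions of independent innovations

Let $(e_j)$ be i.i.d. and $W_j(\ell)=G_\ell(e_j,e_{j-1},\dots)$. Let $Z_{n,j}=W_j(1)$ for $j\le\lfloor nt\rfloor$ and $Z_{n,j}=W_j(2)$ afterwards. Both regimes are ergodic. Obtain $W_k^*(\ell)$ from $W_k(\ell)$ by replacing $e_0,e_{-1},\dots$ with independent copies. Let $\omega$ be a common modulus of continuity of the one-dimensional marginals of $F_1$ and $F_2$.

If $\|W_k(\ell)-W_k^*(\ell)\|_\infty\le x$, then $I\{W_k(\ell)\le z\}$ lies between the two indicators $I\{W_k^*(\ell)\le z\mp(x,\dots,x)\}$. Conditioning on the past innovations, as in Dedecker and Prieur (2005), gives
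$$\beta(k)\le d\,\omega(x)+\max_{\ell=1,2}\mathbb P\big(\|W_k(\ell)-W_k^*(\ell)\|_\infty>x\big)\qquad(x>0).$$

For instance, consider linear processes with coefficients $O(k^{-a})$, bounded innovations and bounded marginal densities. Hoeffding's inequality with $x=k^{1/2-a}\log k$ shows that (A) holds for $a>3/2$ in every dimension. The innovations may be discrete.

This class contains the autoregression $W_j=\sum_{k\ge0}2^{-k-1}e_{j-k}$ with Bernoulli$(1/2)$ innovations. There $W_0$ is almost surely a function of $W_k$, so $\alpha^*(k)=\alpha(k)=1/4$ for all $k$. No theorem for strongly mixing arrays covers this model, whereas Theorems 4.1 and 3.1 apply.
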